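# Data-Driven Abstractions for Control Systems via Steered Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite abstraction of an unknown control system with finitely many inputs and outputs can be assembled from sampled trajectories. Coppola, Peruffo and Mazo proved that random inputs give a probabilistic alternating simulation until horizon $H$, with a violation bound that carries the factor $|\mathcal U|^H$, where $\mathcal U$ is the input set. We remove this factor by choosing inputs adaptively and making the abstraction precise only where given control objectives need it.

Consider $K$ objectives that are fulfilled in finite time, such as reach-avoid objectives, and let $d$ be the size of the exact $\ell$-complete abstraction. An expected number $O(K(d+\ln(1/\beta))/\epsilon)$ of trajectories gives, with confidence $1-\beta$, the same relation for every horizon with violation at most $\epsilon$. The objectives can be enforced as quickly as on the exact abstraction, and no regularity of the dynamics is assumed. The rate is worst-case optimal for small $\epsilon,\beta$ once $d$ exceeds a constant multiple of $\ln(2K)$.

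An objective may become enforceable only after discarding transitions that affect a fraction $\bar\epsilon$ of the initial states. A second algorithm, which uses an exhaustive search, then attains violation $6\sqrt d\,\bar\epsilon$ with polynomially many trajectories. For such budgets the factor $\sqrt d$ is optimal up to $O(\sqrt{\ln d})$.

## 1 Introduction

Symbolic control replaces a dynamical system by a finite one, solves a game on the latter, and transfers the solution through an alternating simulation [4]. Without a model, the finite system must be inferred from data. The controller then visits states with a distribution different from the one that produced the data, so a transition that was rare during sampling may be frequent in closed loop.

Coppola, Peruffo and Mazo [1] address this for deterministic black-box systems with a random initial state. They apply uniformly random inputs for $H$ steps and obtain a guarantee for all input sequences at once. The price is a factor $|\mathcal U|^H$: on every system, their bound reaches a level $\epsilon<1$ only after at least $|\mathcal U|^H/\epsilon$ trajectories. Their extensions to longer horizons require Lipschitz invertibility or contraction. This paper shows that, for given objectives, the number of trajectories need not depend on the horizon at all.

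**Contributions.** We keep the black-box systems and the probabilistic relations of [1], and change two things. The inputs used for sampling depend on earlier data. The abstraction is precise along a list of synthesized controllers and allows every behavior elsewhere.

- We replace $|\mathcal U|^H$ by the number $K$ of controllers in the list, and obtain the relations for all horizons (Theorem 7). For objectives fulfilled in finite time, the controllers perform as well as those of the exact abstraction, outside a fraction $\epsilon$ of the initial states (Corollary 8).
- Objectives can arrive over time. Serving $M$ lists costs $O(K(d+M\ln(2d/\beta))/\epsilon)$ trajectories in expectation, so the term $d$ is paid once. Taking $K=3^{|\mathcal Y|}$, with $\mathcal Y$ the output set, gives one abstraction for all reach-avoid objectives (Corollary 9).
- Suppose some $\ell$-complete abstraction with simulation violation $\bar\epsilon$ until horizon $H$, for instance that of [1], enforces an objective within $H$ steps. Without knowing it, we attain violation $6\sqrt d\,\bar\epsilon$ from $O(d\ln(2d/\beta)/\bar\epsilon)$ trajectories (Theorem 12). This algorithm is not claimed to be computationally efficient.
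- We prove worst-case lower bounds, with memory $\ell=0$ and in the parameter ranges stated in Section 6. They match the first rate up to a constant, and the factor $\sqrt d$ up to $O(\sqrt{\ln d})$. Without adaptivity, even one known objective can require exponentially many trajectories.

**Related Work.** The abstractions used here come from [3], and their data-driven versions from [1,2]; see [6] for a survey. The methods of [7,8] rely on Lipschitz bounds. Nazeri, Soudjani and Abate [9] obtain closed-loop guarantees from open-loop data when an additive disturbance with bounded density smooths the state distribution. This excludes deterministic systems, and their error accumulates with the number of steps. As observed in [1], a controller obtained by other means can be verified without the factor $|\mathcal U|^H$. That approach does not guarantee that a suitable controller is found.

Several ingredients are borrowed. Treating untried inputs as winning is the optimism principle of [10], and alternating synthesis with counterexamples is familiar from [11]. Turning a mistake bound into a statistical guarantee goes back to [12,13]. Sending unspecified inputs to unconstrained states is the demonic completion of testing theory [14]. Section 5 follows the elimination scheme of [15], and its factor $\sqrt d$ has a counterpart for misspecified linear models [16,17]. The lower bounds build on the combination locks that are folklore in reinforcement learning.

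**Organisation.** Sections 2 and 3 fix the setting and recall the result of [1]. Section 4 contains the main theorem, and Section 5 treats rare transitions. Section 6 gives lower bounds and an example, and Section 7 concludes. The two longer lower-bound proofs are in the Appendix.

## 2 Notation and Preliminaries

Let $\mathcal U$ and $\mathcal Y$ be finite nonempty sets. A *word* of length $|\gamma|=k\ge0$ is a sequence $\gamma=y_0u_0y_1\dots u_{k-1}y_k$ with $y_i\in\mathcal Y$ and $u_i\in\mathcal U$. Its prefixes are $\gamma[0,i]=y_0u_0\dots y_i$ for $0\le i\le k$.

### 2.1 Dynamical Models

The unknown system $\Sigma$ is
$$x_{k+1}=f(x_k,u_k),\qquad y_k=h(x_k),\qquad x_0\sim\mu,$$
where $\mu$ is a probability measure on a measurable space $\mathcal X$. The maps $f(\cdot,u):\mathcal X\to\mathcal X$ and $h:\mathcal X\to\mathcal Y$ are only assumed measurable. A state $x$ *generates* a word if the inputs of that word, applied from $x$, produce its outputs.

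Each sampled trajectory starts from a fresh independent $x_0\sim\mu$. The experimenter chooses the inputs, sees only the outputs, and decides when to stop.

### 2.2 Tail Bounds

If $Z$ is binomial with parameters $n$ and $p$, Chernoff's inequalities give
$$\mathbb P(Z\le na/2)\le e^{-na/8}\ \text{ if } p\ge a,\qquad \mathbb P(Z\ge 2na)\le e^{-na/3}\ \text{ if } p\le a.\tag{1}$$

## 3 Problem Statement and System Description

A transition system has states, initial states, transitions labelled by $\mathcal U$, and an output map into $\mathcal Y$. Each finite run from an initial state produces a word. The system is *non-blocking* if every state has a successor, and has *free input* if every state has a successor under every input. We view $\Sigma$ as a deterministic transition system with free input in which all states are initial.

### 3.1 Systems' Relations

Let $S$ be a non-blocking transition system and $\mathcal R$ a relation between the states of $\Sigma$ and those of $S$. A run of $\Sigma$ is *matched* if some run of $S$ produces the same word and the two runs are in related states at all times. For our $\Sigma$, the definitions of [1] read as follows.

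**Definition 1 (PSR and PASR).** Let $\mathcal V(S,\mathcal R,H)$ be the set of $x\in\mathcal X$ from which some input sequence in $\mathcal U^H$ gives an unmatched run. Define $\mathcal Q(S,\mathcal R^{-1},H)$ in the same way, using only the input sequences that $S$ can execute from an initial state related to $x$.

If $\mu(\mathcal V)\le\epsilon$, then $\mathcal R$ is a *probabilistic simulation relation* (PSR) until horizon $H$ with violation at most $\epsilon$. If $\mu(\mathcal Q)\le\epsilon$, then $\mathcal R^{-1}$ is a *probabilistic alternating simulation relation* (PASR) with the same parameters.

Clearly $\mathcal Q\subseteq\mathcal V$. We call $S$ *$\epsilon$-correct* if, for some $\mathcal R$, a single set of measure at most $\epsilon$ contains $\mathcal V(S,\mathcal R,H)$ for all $H$. Both relations then hold for every horizon.

### 3.2 Strongest Asynchronous $\ell$-complete Abstractions

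Fix a memory $\ell\ge0$. The *window* of a word of length $k$ is
$$\omega(\gamma)=y_{k-\ell-1}u_{k-\ell-1}\dots u_{k-1}y_k,$$
where symbols with negative index are replaced by $\diamond$. Let $\Pi$ be the set of windows of all words generated by states of $\Sigma$, and put $d=|\Pi|$. For $E\subseteq\Pi$, a word is *$E$-consistent* if the windows of all its prefixes lie in $E$.

The set $E$ defines a transition system $S_\ell(E)$ whose states are $\ell$-sequences, that is, padded words of length $\ell$. A window containing an input gives a transition from its first to its last $\ell$-sequence, labelled by its last input. A window $\omega(y)$ makes its last $\ell$-sequence initial. The output of a state is its last symbol. The words of $S_\ell(E)$ are exactly the $E$-consistent ones.

The exact abstraction (SA$\ell$CA) is $S_\ell=S_\ell(\Pi)$. It inherits free input from $\Sigma$, and $d$ counts its transitions and initial states. Neither $\Pi$ nor $d$ is known. Put
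$$\mathcal V_H(E)=\{x:\ x\text{ generates a word of length at most $H$ that is not $E$-consistent}\}.$$
This is the PSR violation set of $S_\ell(E)$ for the relation used in [1].

**Theorem 2 ([1, Section 4.1]).** Sample $N$ trajectories of length $H>\ell$ with independent uniform inputs. Let $\hat\Pi$ be the set of observed windows, and $s$ the least number of these trajectories that contain all of them. With confidence $1-\beta$,
$$\mu(\mathcal V_H(\hat\Pi))\le|\mathcal U|^H\,\epsilon(s,\beta,N).\tag{2}$$

Here $\epsilon(s,\beta,N)$ is the scenario bound of [5]. It is $1$ for $s=N$, and otherwise the root $v\in(0,1)$ of
$$\frac\beta N\sum_{i=s}^{N-1}\binom is\binom Ns^{-1}(1-v)^{i-N}=1.$$
At $v=s/N$ every summand is at most one, so $\epsilon(s,\beta,N)\ge s/N$. Thus (2) certifies a level $\epsilon$ only if
$$N\ge|\mathcal U|^H s/\epsilon.\tag{3}$$
We use Theorem 2 only for comparison.

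### 3.3 Control Objectives

A *controller* is a map $C$ from words to $\mathcal U\cup\{\mathsf{stop}\}$. A word $\gamma$ *follows* $C$ if $u_i=C(\gamma[0,i])$ for all $i<|\gamma|$. An *objective* is a set $\Phi$ of words. The controller *meets* $\Phi$ from $x$ within $T$ steps if $x$ generates a word of $\Phi$ that follows $C$ and has length at most $T$.

This covers every finite-horizon specification and every co-safe one. A *reach-avoid* objective is given by disjoint sets $G,A\subseteq\mathcal Y$. It consists of the words that end in $G$ and have no output in $A$, with no deadline.

For $E\subseteq\Pi$, set $W_0=\Phi$. Obtain $W_{k+1}$ from $W_k$ by adding every prefix $\gamma$ of a word of $\Phi$ for which
$$\exists u\in\mathcal U\ \ \forall y\in\mathcal Y:\quad \omega(\gamma uy)\in E\ \Longrightarrow\ \gamma uy\in W_k.\tag{4}$$
The *rank* $r_E(\gamma)$ is the least $k$ with $\gamma\in W_k$, or $\infty$ if there is none. The *greedy controller* for $(E,\Phi)$ stops at ranks $0$ and $\infty$. At rank $k+1$ it plays the first input, in a fixed order, that satisfies (4).

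For $E=\Pi$ this is the usual solution of a reachability game. Hence $T_\Phi(y):=r_\Pi(y)$ is the least worst-case time in which $\Phi$ can be enforced on $S_\ell$ from the initial output $y$. For smaller $E$ the rank is optimistic, because an input with no known successor satisfies (4).

**Lemma 3.** If $E\subseteq E'$, then $r_E\le r_{E'}$. If an $E$-consistent word $\gamma$ of positive length follows the greedy controller for $(E,\Phi)$, then $|\gamma|+r_E(\gamma)\le r_E(y_0)<\infty$.

**Proof.** Shrinking $E$ or enlarging $W_k$ preserves (4), so the first claim follows by induction on $k$. The controller moves only at finite positive rank. By (4), each of its $E$-consistent steps lowers the rank. ∎

The problem is to construct, from few trajectories, an $\epsilon$-correct abstraction on which given objectives can be enforced within the times $T_\Phi$. The second requirement excludes the trivial abstraction that allows every word.

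## 4 Data-driven Abstractions

### 4.1 Constructing the Abstraction

A *design* is a tuple $D=(E;C_1,\dots,C_K)$, with $E\subseteq\Pi$ and $K\ge1$, for which the set
$$\mathcal T=\{\gamma:\ \gamma\text{ is $E$-consistent and follows some }C_i\}$$
is finite. By Lemma 3, greedy controllers for $E$ always give a design.

An input $u$ is *prescribed* at $\gamma\in\mathcal T$ if $u=C_i(\gamma)$ for some $C_i$ that $\gamma$ follows. A prescribed input may have no known successor, so we prune $\mathcal T$. Working from the longest words to the shortest, call $\gamma\in\mathcal T$ *dead* if, for some input $u$ prescribed at $\gamma$, all words $\gamma uy\in\mathcal T$ are dead. This includes the case where there are none. The *core* $\mathcal T^\circ$ consists of the words of $\mathcal T$ with no dead prefix.

**Definition 4 (Steered abstraction).** The states of $S(D)$ are the words of $\mathcal T^\circ$ and one state $\top_y$ for each $y\in\mathcal Y$. The initial states are the core words of length zero. The output of a word is its last symbol, and that of $\top_y$ is $y$. The transitions are:

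- $\gamma\xrightarrow{u}\gamma uy$, if $u$ is prescribed at $\gamma$ and $\gamma uy\in\mathcal T^\circ$;
- $\gamma\xrightarrow{u}\top_y$ for all $y$, if $u$ is not prescribed at $\gamma$;
- $\top_y\xrightarrow{u}\top_{y'}$ for all $y,u,y'$.

Relate a concrete state $x$ to $\gamma$ if some run of $\Sigma$ with word $\gamma$ ends in $x$, and to $\top_y$ if $h(x)=y$. Call this relation $\mathcal R$.

Let $B_i$ be the set of states that generate a word that follows $C_i$ and is not $E$-consistent, and put $B(D)=\bigcup_iB_i$. These sets are measurable, since there are countably many words.

**Lemma 5.** The system $S(D)$ is finite and has free input. For every $H$, we have $\mathcal V(S(D),\mathcal R,H)\subseteq B(D)$.

**Proof.** Finiteness is immediate. Let $u$ be prescribed at $\gamma\in\mathcal T^\circ$. As $\gamma$ is not dead, some $\gamma uy\in\mathcal T$ is not dead, and this word is in the core. All other state–input pairs have successors by definition.

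Fix $x\notin B(D)$. The word $h(x)$ follows every controller, so it is $E$-consistent and lies in $\mathcal T$. Suppose $x$ generates $\gamma\in\mathcal T$ and $u$ is prescribed at $\gamma$. The extension $\gamma uy$ generated by $x$ follows some $C_i$, so it too is $E$-consistent and lies in $\mathcal T$. By induction from the longest words, no word of $\mathcal T$ generated by $x$ is dead. All such words therefore belong to the core.

Now apply any input sequence from $x$. While the inputs are prescribed, the prefixes of the generated word form a matching run of $S(D)$. From the first input that is not prescribed, continue that run through the states $\top_{y_k}$. ∎

### 4.2 Steering the Exploration

A *trial* of $D$ draws $i$ uniformly from $\{1,\dots,K\}$ and runs $C_i$ from a fresh initial state. It ends when a window outside $E$ appears, possibly at time zero, or otherwise when $C_i$ stops. The first outcome is an *escape*. Every trial ends because $\mathcal T$ is finite. The escape probability satisfies
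$$p(D)=\frac1K\sum_{i=1}^K\mu(B_i)\ \ge\ \frac{\mu(B(D))}{K}.\tag{5}$$

A *request* is a rule that assigns to each $E$ a design $D(E)=(E;C_1,\dots,C_K)$. The main example assigns the greedy controllers of $K$ objectives.

**Algorithm 6 (Steered exploration).** Fix $K$ and $\epsilon,\beta\in(0,1)$. Start with $E=\emptyset$, and keep $E$ from one request to the next. To serve a request, repeat the following *epoch* until it accepts.

1. Set $j=|E|$ and $n=n_j$, where
$$n_j=\left\lceil\frac{8K}{\epsilon}\ln\frac{(j+1)(j+2)}{\beta}\right\rceil .$$
2. For $t=1,\dots,n$, store $D_t=D(E)$ and run one trial of $D_t$. If it escapes, add the window responsible to $E$.
3. Draw $\tau$ uniformly from $\{1,\dots,n\}$ and run $n$ trials of the stored design $D_\tau$. Add the windows responsible for escapes to $E$, leaving $D_\tau$ unchanged.
4. If at most $\epsilon n/(2K)$ trials of step 3 escaped, accept and return $D_\tau$ and $S(D_\tau)$. Otherwise reject.

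**Theorem 7.** Apply Algorithm 6 to any system $\Sigma$ and any sequence of requests, each of which may depend on all earlier data.

(i) With probability at least $1-\beta$, every returned design $D$ has $\mu(B(D))\le\epsilon$. All returned abstractions are then $\epsilon$-correct, so the PSR and the PASR hold for every horizon.

(ii) The number $N$ of trajectories used for the first $M$ requests always satisfies $N\le2(d+M)n_d$, and
$$\mathbb E[N]\le\frac{4Kd}{\epsilon}+2M\left\lceil\frac{8K}{\epsilon}\ln\frac{(d+1)(d+2)}{\beta}\right\rceil.\tag{6}$$
For $M=1$ this is $O(K(d+\ln(1/\beta))/\epsilon)$.

**Proof.** The set $E$ never shrinks and stays inside $\Pi$. A rejected epoch finds a window outside the window set of $D_\tau$, hence outside the set with which the epoch began. Every rejection therefore increases $|E|$. There are at most $d$ rejections, which gives the first bound in (ii).

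*Confidence.* Call an epoch *risky* if $p(D_\tau)>\epsilon/K$. This is determined before the trials of step 3. Given everything before these trials, (1) shows that a risky epoch starting with $|E|=j$ accepts with probability at most
$$e^{-\epsilon n_j/(8K)}\le\frac{\beta}{(j+1)(j+2)}.$$

Suppose some risky epoch accepts. Take the first that does, and let $j$ be its starting size. No earlier risky epoch started with size $j$, because it would have been rejected and made $|E|>j$. So it suffices to consider, for each $j$, only the first risky epoch that starts with size $j$. The probability that any of these accepts is at most
$$\sum_{j\ge0}\frac{\beta}{(j+1)(j+2)}=\beta.$$
Now (5) and Lemma 5 give (i).

*Expected cost.* Fix an epoch, and let $\mathcal F$ be the information available at its start. Let $\Delta$ and $V$ be its numbers of escapes in steps 2 and 3. Since $\tau$ is uniform and independent of step 2,
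$$\mathbb E[V\mid\mathcal F]=\mathbb E[n\,p(D_\tau)\mid\mathcal F]=\mathbb E\Big[\sum_{t=1}^np(D_t)\,\Big|\,\mathcal F\Big]=\mathbb E[\Delta\mid\mathcal F].$$
The epoch uses $2n$ trajectories, and rejection implies $2n\le4KV/\epsilon$. Hence
$$\mathbb E[\,2n\,\mathbf 1_{\text{reject}}\mid\mathcal F]\le\frac{4K}{\epsilon}\,\mathbb E[\Delta\mid\mathcal F].$$
Each escape in step 2 adds a new element to $E$, so the sum of $\Delta$ over all epochs is at most $d$. Rejected epochs thus use at most $4Kd/\epsilon$ trajectories in expectation. The $M$ accepted epochs use at most $2n_d$ each. ∎

Take the controllers to be the $|\mathcal U|^H$ open-loop sequences of length $H$. Then $B(D)=\mathcal V_H(E)$, so Theorem 7 bounds the same set as Theorem 2, with the same factor $K=|\mathcal U|^H$. The gain comes from the fact that one greedy controller per objective is enough.

**Corollary 8.** Let each request assign the greedy controllers of $K$ objectives $\Phi_1,\dots,\Phi_K$. With probability at least $1-\beta$, and at the cost (6), the following holds for every request.

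(i) The returned abstraction is $\epsilon$-correct. From each of its initial states $y$ with $T_{\Phi_i}(y)<\infty$, the controller $C_i$ enforces $\Phi_i$ on it within $T_{\Phi_i}(y)$ steps.

(ii) For all $x$ outside one set of measure at most $\epsilon$, and all $i$ with $T_{\Phi_i}(h(x))<\infty$, the controller $C_i$ meets $\Phi_i$ from $x$ within $T_{\Phi_i}(h(x))$ steps.

**Proof.** Work on the event of Theorem 7(i). Under $C_i$, the runs of $S(D)$ use prescribed inputs, so they stay in the core and never block. Their words are $E$-consistent. So are the words that follow $C_i$ and are generated by any $x\notin B(D)$. By Lemma 3, these runs reach rank zero, that is, a word of $\Phi_i$, within $r_E(y_0)\le r_\Pi(y_0)=T_{\Phi_i}(y_0)$ steps. ∎

For example, safety over $T$ steps is one objective, and the bound on the number of trajectories does not depend on $T$. For reach-avoid control, the objective need not be known at sampling time.

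**Corollary 9.** One abstraction satisfying Corollary 8 for all reach-avoid objectives simultaneously can be built from an expected number $O(3^{|\mathcal Y|}(d+\ln(1/\beta))/\epsilon)$ of trajectories. Each has length at most $d$.

**Proof.** There are $3^{|\mathcal Y|}$ pairs $(G,A)$; put them in one request. A word with an output in $A$ has infinite rank. For other words, induction on (4) shows that the rank depends only on the last $\ell$-sequence. The $E$-consistent prefixes in a trial have distinct ranks, hence distinct windows. There are at most $d$ of them, and each is followed by at most one input. ∎

**Remark 10.** For one reach-avoid objective, the ranks are computed on $\ell$-sequences in time polynomial in $|E|$, $|\mathcal U|$, $|\mathcal Y|$ and $\ell$. The prescribed input and the property of being dead also depend only on the last $\ell$-sequence. Merging core words accordingly leaves at most $|E|+|\mathcal Y|$ states.

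## 5 Beyond the Exact Abstraction

One very rare transition can make an objective unenforceable on $S_\ell$. The abstraction of Theorem 2 may miss that transition and still be useful. We now compete with every such abstraction.

Fix an objective $\Phi$, a horizon $H$ and a set $\mathcal Y_0$ of initial outputs. Call $E$ *winning* if $r_E(y)\le H$ for all $y\in\mathcal Y_0$. This holds whenever $\Phi$ can be enforced on $S_\ell(E)$ from $\mathcal Y_0$ within $H$ steps. By Lemma 3, subsets of winning sets are winning.

For a winning $E$, let $D(E)$ be the design whose only controller is greedy on words starting in $\mathcal Y_0$ and stops on all others. Its trials have length at most $H$.

Given $\bar\epsilon,\epsilon,\beta\in(0,1)$, *tolerant exploration* performs the following rounds for $j=1,2,\dots$

1. Search the subsets of the windows recorded so far for a winning set $E_j$ with
$$\sum_{\zeta\notin E_j}\hat p_i(\zeta)\le2\bar\epsilon\qquad\text{for all }i<j.\tag{7}$$
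If there is none, give up.
2. Run $m_j=\lceil(3/\bar\epsilon)\ln(2j(j+1)/\beta)\rceil$ trials of $D(E_j)$. Record the windows at which they escape, and let $\hat p_j(\zeta)$ be the fraction of these trials that escape at $\zeta$.
3. If $\sum_\zeta\hat p_j(\zeta)\le\epsilon/2$, return $S(D(E_j))$. Otherwise the round is rejected.

Observed windows may now be discarded, so counting new windows no longer bounds the number of rounds. We use instead the following lemma, whose second half is a Cauchy–Schwarz count as in Johnson's bound for codes.

**Lemma 11.** Let $q_1,\dots,q_n$ be probability vectors on a set of $d$ points, and let $\alpha=(2d)^{-1/2}$. If $q_i(\operatorname{supp}q_j)\le\alpha$ for all $i<j$, then $n\le d+\sqrt{2d}$.

**Proof.** If $q_i(\zeta)>\alpha$, then $\zeta$ lies in the support of no later vector. Hence at most $d$ of the vectors have an entry above $\alpha$.

Let $I$ index the remaining vectors, and put $k=|I|$. For $i<j$ in $I$,
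$$\langle q_j,q_j\rangle\le\alpha,\qquad\langle q_i,q_j\rangle\le\alpha\,q_i(\operatorname{supp}q_j)\le\alpha^2,$$
and the first bound holds for every $j\in I$. Therefore
$$k^2=\Big\|\sum_{i\in I}q_i\Big\|_1^2\le d\,\Big\|\sum_{i\in I}q_i\Big\|_2^2\le dk\alpha+dk^2\alpha^2=dk\alpha+\frac{k^2}2 .$$
This gives $k\le2d\alpha=\sqrt{2d}$. ∎

**Theorem 12.** Let $\epsilon\ge6\sqrt d\,\bar\epsilon$. Tolerant exploration ends within $d+\sqrt{2d}+1$ rounds and uses $O(d\ln(2d/\beta)/\bar\epsilon)$ trajectories. With probability at least $1-\beta$, both of the following hold.

(i) If an abstraction is returned, it is $\epsilon$-correct, and its controller enforces $\Phi$ within $H$ steps from each of its initial states in $\mathcal Y_0$.

(ii) If some winning $E^*\subseteq\Pi$ has $\mu(\mathcal V_H(E^*))\le\bar\epsilon$, then an abstraction is returned.

**Proof.** For each rejected round, normalize $\hat p_j$ to a probability vector $q_j$ on $\Pi$. Its support is disjoint from $E_j$. For rejected rounds $i<j$, condition (7) gives
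$$q_i(\operatorname{supp}q_j)\le\frac{2\bar\epsilon}{\epsilon/2}\le\frac{2}{3\sqrt d}\le\frac1{\sqrt{2d}}.$$
Lemma 11 bounds the number of rounds, and hence of trajectories.

By (1), round $j$ accepts a design with escape probability above $\epsilon$ with probability at most
$$e^{-m_j\epsilon/8}\le e^{-m_j\bar\epsilon/3}\le\frac{\beta}{2j(j+1)}.$$
Outside these events, (i) follows from Lemmas 3 and 5, as in Corollary 8.

For (ii), fix $E^*$. A trial that escapes at a window outside $E^*$ starts in $\mathcal V_H(E^*)$, whichever controller is used. By (1), the event $\sum_{\zeta\notin E^*}\hat p_j(\zeta)>2\bar\epsilon$ has probability at most $\beta/(2j(j+1))$. Outside these events, the recorded windows that belong to $E^*$ form a winning set satisfying (7) in every round, so the algorithm does not give up.

The probabilities of the two families of exceptional events sum to at most $\beta$. ∎

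In particular, suppose a valid certificate (2) at level $\bar\epsilon$ is attainable for an abstraction that enforces $\Phi$ within $H$ steps. Then level $6\sqrt d\,\bar\epsilon$ is attainable with a number of trajectories bounded independently of $H$.

## 6 Lower Bounds and an Example

A *procedure* is any randomized method that samples as in Section 2.1 and returns controllers. It may choose inputs adaptively, may know $d$ and all objectives in advance, and need not build an abstraction. In this section $\ell=0$.

**Theorem 13.** There is a universal constant $c_0>0$ with the following property. Let $\epsilon\le1/16$, $\beta\le1/8$, $K,M\ge1$ and $d\ge12\lceil\log_2(2KM)\rceil+24$. There are alphabets with $|\mathcal U|=2$ and $|\mathcal Y|\le d$, and $M$ lists of $K$ reach-avoid objectives, for which the following holds.

Suppose a procedure achieves conclusion (ii) of Corollary 8 for all $M$ lists, with confidence $1-\beta$, on every system with $|\Pi|\le d$. Then on one of these systems
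$$\mathbb E[N]\ge c_0\,\frac{K\,(d+M\ln(d/\beta))}{\epsilon}.$$

Thus (6) has the optimal order in this range. Taking $M=1$ and the least permitted $d$ shows that a factor $2^{\Omega(|\mathcal Y|)}$ in Corollary 9 is unavoidable.

**Proposition 14.** Let $c\ge2$ be an integer, $\bar\epsilon\le1/(2c+1)$, and $L=\lfloor d/(60c^2)\rfloor\ge1$. There are a reach-avoid objective and a family of systems with $|\mathcal U|=11c$ and $|\Pi|\le d$ that all satisfy the hypothesis of Theorem 12(ii), with $h(x_0)\in\mathcal Y_0$ almost surely, and have the following property.

Suppose a procedure uses at most $N$ trajectories and, on each of these systems, returns with confidence $1/2$ a controller that fails with probability at most $c\bar\epsilon$. Then $N\ge2^{L-1}-1$.

A budget polynomial in $d$ and $1/\bar\epsilon$ therefore forces $c=\Omega(\sqrt{d/\ln d})$.

**Example 15 (Adaptivity is needed).** Let $m=|\mathcal U|\ge2$ and $H\ge3$, and fix an unknown key $w\in\mathcal U^H$. The states are $0,\dots,H$ and $\mathsf{fail}$, all observed exactly, and $x_0=0$. State $k<H$ moves to $k+1$ under $w_{k+1}$ and to $\mathsf{fail}$ otherwise. The states $H$ and $\mathsf{fail}$ are absorbing. The objective is to reach $H$, and $d=(H+2)(m+1)$.

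Suppose the feedback laws for all $N$ trajectories are chosen before any data are seen, as in random exploration. Each law determines one input sequence along the outputs $0,1,2,\dots$ For a uniform key, the probability that some trajectory reaches $H-2$ is at most $Nm^{2-H}$. Otherwise the last two letters of the key are independent of the data, and are guessed with probability at most $1/4$. Finding a successful controller with confidence $1/2$ thus requires $N\ge m^{H-2}/4$.

For $m=2$ and $H=60$ this exceeds $7\cdot10^{16}$. With $K=M=1$, $\epsilon=10^{-2}$ and $\beta=10^{-3}$, the bound (6) is below $1.03\cdot10^5$.

## 7 Discussion and Concluding Remarks

For given objectives fulfilled in finite time, the probabilistic relations of [1] can be certified with a number of trajectories that is linear in the size of the exact abstraction and independent of the horizon. This replaces the exponential requirement (3), with no regularity assumption on the dynamics.

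The method has three limits. First, the abstraction predicts nothing after the listed controllers stop or the input departs from them. For short horizons and very many objectives, random exploration can be cheaper. Second, trials last as long as the controllers run. We do not extrapolate from shorter trajectories, as [1, Section 5] does under further assumptions, and we do not certify safety over infinite time. Third, the search in Section 5 may take exponential time. Whether the factor $\sqrt d$ can be attained in polynomial time is left open.

## Appendix

All systems below have finitely many states. A state stores some hidden variables and the inputs applied so far, and $\mu$ is carried by the states where no input has been applied.

**Proof of Theorem 13.** Put
$$n=\lceil\log_2(2KM)\rceil,\qquad J=\lfloor(d-6n-5)/8\rfloor\ge d/16,\qquad\rho=8\epsilon\le1/2.$$
Let $\mathcal U=\{0,1\}$, and choose distinct sequences $w_{i,k}\in\{0,1\}^n$ for $i\le M$ and $k\le K$.

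*The systems.* The initial output is $\mathsf{start}$. For $t=1,\dots,n$, the output at time $t$ is $(t,u_{t-1})$. At time $n+1$ the output is a *context* $j\in\{1,\dots,J\}$, specified below. The next output is $\mathsf{goal}$ or $\mathsf{fail}$, and both are absorbing.

The initial state hides a uniform index $k\le K$ and, independently, is *marked* with probability $\rho$. A *fault* $(i,j,u)$ sends a marked state with index $k$ to $\mathsf{fail}$ when the first $n$ inputs were $w_{i,k}$, the context is $j$, and the input at that context is $u$. In all other cases the system reaches $\mathsf{goal}$. We allow at most one fault per context.

There are $2n+J+3$ outputs and at most $(4n-2)+4J+3J+4$ transition windows. Hence $|\Pi|\le6n+8J+5\le d$.

Objective $k$ of list $i$ is to reach $\mathsf{goal}$ while avoiding $\mathsf{fail}$ and every output $(t,b)$ that disagrees with $w_{i,k}$. It is enforceable on $S_0$: spell $w_{i,k}$, and play an input without a fault at the context. Let $N^*$ be the largest expected sample size over the systems below. We may assume it is finite.

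*The term $Kd/\epsilon$.* Let the context be a further independent uniform hidden variable. Install the faults $(1,j,u_j)$ for all $j$, with independent uniform bits $u_j$. Let $b_j$ be the fraction of indices $k$ for which controller $k$ of list 1 fails from the marked state with index $k$ and context $j$. The exceptional set of list 1 has measure at least $(\rho/J)\sum_jb_j$, so
$$\frac1J\sum_j\mathbb E[b_j]\le\frac\epsilon\rho+\beta\le\frac14 .$$

Fix $j$. Couple the procedure with a reference run on the system without the fault at $j$, using the same hidden variables and internal randomness. The reference run is independent of $u_j$. Its controllers, evaluated on the true system, would therefore give $\mathbb E[b_j]\ge1/2$.

The two runs differ only if some reference trajectory is marked, has context $j$, and receives the sequence $w_{1,k}$ of its own index $k$. The first $n$ inputs are chosen without information on these hidden variables. This event thus has conditional probability at most $\rho/(KJ)$ per trajectory. Hence $\mathbb E[b_j]\ge\frac12-\rho N^*/(KJ)$ for all $j$, and
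$$N^*\ge\frac{KJ}{4\rho}.\tag{8}$$

*The term $KM\ln(d/\beta)/\epsilon$.* Put $J'=\min(J,M)$. Form $J'$ disjoint groups of $g=\lfloor M/J'\rfloor$ lists each. Now let the sequences of the lists in group $j$ lead to context $j$, and all other sequences to context 1. Consider only faults $(i,j,u)$ with $i$ in group $j$.

Call such a fault *missed* if, in its presence, at least half of the controllers returned for list $i$ would fail from the marked state with their own index. This is a property of the returned controllers alone. For each $i$, at least one of the two values of $u$ gives a missed fault. If a missed fault is present, the exceptional set of list $i$ has measure at least $\rho/2>\epsilon$.

For a set $F$ of faults at distinct contexts, write $\mathbb P_F$ for the law of the procedure on the corresponding system. Let $O_F$ be the event that no fault of $F$ is missed. Then $\mathbb P_F(O_F)\ge1-\beta$.

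Let $i$ belong to a group $j$ without a fault in $F$, and let $N_i$ count the trajectories that spell one of the sequences $w_{i,k}$. Adding $(i,j,u)$ affects only these trajectories, each with conditional probability at most $\rho/K$. Comparing likelihoods gives
$$\sum_{u\in\{0,1\}}\mathbb P_{F\cup\{(i,j,u)\}}\big(O_F\text{ and }(i,j,u)\text{ is missed}\big)\ \ge\ \mathbb E_F\big[\mathbf 1_{O_F}(1-\rho/K)^{N_i}\big].\tag{9}$$

Put $a=\lfloor J'/2\rfloor$, and sum (9) over all pairs $(F,i)$ with $|F|=a$. Each fault set $F'$ of size $a+1$ appears $a+1$ times on the left. The corresponding events say that one particular fault is the only missed fault of $F'$. They are disjoint, and their probabilities sum to at most $\beta$. The number of sets $F'$ is $2/(a+1)$ times the number of pairs $(F,i)$.

Hence, for some $F$, the average over $i$ of the right side of (9) is at most $2\beta/(a+1)$. This average runs over $(J'-a)g\ge M/4$ lists, and $\sum_iN_i\le N$. Apply Jensen's inequality conditionally on $O_F$, using $\mathbb P_F(O_F)\ge7/8$ and $1-\rho/K\ge e^{-2\rho/K}$. We obtain
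$$\frac78\exp\Big(-\frac{64\rho N^*}{7KM}\Big)\le\frac{2\beta}{a+1}.$$
Since $(a+1)/\beta\ge8$ and $J'\le2(a+1)$,
$$N^*\ge\frac{7KM}{64\rho}\ln\frac{7(a+1)}{16\beta}\ge\frac{7KM}{192\rho}\ln\frac{J'}\beta.\tag{10}$$

If $J'=M$, then $M\ln(d/\beta)\le d+M\ln(J'/\beta)$. If $J'=J$, then $\ln(d/\beta)\le3\ln(J'/\beta)$. In both cases (8) and (10) give the claim. ∎

**Proof of Proposition 14.** Put $H=2cL$, $m=|\mathcal U|=11c$ and $p=\bar\epsilon/L$. The systems are indexed by a key $w\in\mathcal U^H$. The output counts $0,1,\dots,H$ unless it jumps to $\mathsf{fail}$, and both $H$ and $\mathsf{fail}$ are absorbing. The objective is to reach $H$, with $\mathcal Y_0=\{0\}$. We have
$$|\Pi|\le2mH+2m+H+2\le60c^2L\le d.$$

Call step $t$ a *match* if the $t$-th input equals $w_t$. The initial state carries one of the hidden labels $a_1,\dots,a_H,b_1,\dots,b_L$, each with probability $p$, or no label. This is possible because $(H+L)p=(2c+1)\bar\epsilon\le1$. Label $a_t$ fails at step $t$ if that step is not a match. Label $b_i$ fails at the $i$-th match. There are no other failures.

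Remove from $\Pi$ the windows $(t-1)\,w_t\,\mathsf{fail}$ to obtain $E^*$. This set is winning, by playing $w$. Only the labels $b_i$ can produce a removed window, so $\mu(\mathcal V_H(E^*))\le Lp=\bar\epsilon$.

Under any input sequence with at most $L$ matches, failure occurs at each step $t\le H$ with probability exactly $p$. This law does not depend on the key, and its total failure probability is $Hp=2c\bar\epsilon$.

Draw $w$ uniformly. Any fixed sequence has more than $L$ matches with probability at most
$$\binom HLm^{-L}\le\Big(\frac{eH}{Lm}\Big)^L=\Big(\frac{2e}{11}\Big)^L\le2^{-L}.$$

Given the past and the internal randomness, each sampled trajectory is specified by the inputs it would apply if no failure occurred. The same holds for the returned controller. Complete these sequences arbitrarily to length $H$ if they stop early.

Run the procedure against a fictitious system that always answers with the law above. Its at most $N+1$ sequences are independent of $w$. With probability at least $1-(N+1)2^{-L}$, none has more than $L$ matches. The true run can be coupled to coincide with the fictitious one on this event, and the returned controller then fails with probability at least $2c\bar\epsilon$. Confidence $1/2$ therefore requires $(N+1)2^{-L}\ge1/2$. ∎
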